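# A Short Proof of the Data Lower Bound for Generative Models of Molecular Ground States

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative quantum model of a potential energy surface is trained on copies of molecular ground states, which are expensive to prepare. The main theorem of Ceroni, Stetina, Kieferová, Ortiz Marrero, Arrazola and Wiebe is a lower bound on the number of copies needed to reach a local optimum of the training cost. Their proof uses the multiparameter quantum Cramér–Rao bound and a chain of estimates on the Fisher information matrix. We give a short, self-contained proof that needs neither. It compares a single real random variable on two nearby data sets, and the comparison comes from expanding a quadratic form. The bound improves by a factor of $N_P^{3/2}$, where $N_P$ is the number of circuit parameters. The same comparison proves their second lower bound, on learning across an avoided crossing of gap $g_{\min}$, and raises it from roughly $g_{\min}^{-1/2}$ copies to $\Omega(g_{\min}^{-2})$.

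## I. Introduction

Describing a chemical reaction requires electronic ground states at many nuclear geometries. Preparing each of them separately on a quantum computer is costly, so it is natural to learn the whole family from a few examples. Ceroni *et al.* [1] proposed a model for this task, in which a classical neural network turns a geometry into the angles of a variational circuit. They also asked how much quantum data such a model needs. Their main result, Theorem 6 of Ref. [1], bounds from below the number of copies consumed by an accurate learner whose mean output is a local minimum of the cost.

The proof in Ref. [1], which is the only one we know, computes the quantum Fisher information matrix of the circuit and bounds its entries. It then imports the additivity of this matrix and the matrix Cramér–Rao inequality for biased estimators [2]. The inverse Fisher matrix is removed by successive comparisons of traces, Frobenius norms and spectral norms. Finally, the Jacobian of the estimator's mean is bounded by inverting a Hessian.

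We show that one number, the learner's output projected on a well-chosen direction, is enough. Accuracy forces this number to have a small second moment. Local optimality forces its mean to move when the data are perturbed. A short lemma on product states shows that both can hold only if there are many copies. No Fisher matrix is formed, its invertibility need not be assumed, and no result from estimation theory is used.

The lemma also gives Theorem 4 of Ref. [1], on avoided crossings. There it replaces the adiabatic theorem, Dyson-series simulation and the query lower bound for unstructured search.

Our argument draws on several earlier ideas. Comparing a statistic at two parameter values goes back to Hammersley [3] and to Chapman and Robbins [4], with quantum versions by Tsuda and Matsumoto [5]. Our lemma is a close relative of Fleming's inequality between overlaps, means and variances [6]. Its infinitesimal form is the familiar one-parameter bound for pure states [7, 8], and we claim no novelty for inequalities of this kind. From Ref. [1] we keep the formula for circuit derivatives, the use of Taylor's theorem, the differentiation of the optimality condition, and the fermionic version of the search Hamiltonian of Ref. [9]. Choosing a marked item that is unlikely in a reference experiment is an idea of Bennett *et al.* [10]. Related lower bounds address different tasks, such as predicting ground states over a smooth family [11] and maximum-likelihood estimation in the small-error limit [12].

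Sec. II recalls the model, and Sec. III proves the lemma. Sec. IV A treats avoided crossings, and Sec. IV B proves the main theorem. These two subsections are independent of each other.

## II. The Generative Model

All Hilbert spaces are finite-dimensional, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Following Ref. [1], fix Hermitian generators $H_k$ and the circuit

$$
U(\theta)=\prod_{k=1}^{N_P}e^{-i\theta_kH_k}.
$$

The product rule gives

$$
\frac{\partial U}{\partial\theta_k}=-i\hat H_kU,\qquad
\hat H_k=\Big(\prod_{p<k}e^{-i\theta_pH_p}\Big)H_k\Big(\prod_{p<k}e^{-i\theta_pH_p}\Big)^{\dagger}. \tag{1}
$$

The angles come from a neural network $\nu(R;\gamma)\in\mathbb R^{N_P}$, which is twice continuously differentiable in its weights $\gamma\in\mathbb R^{M_P}$. At the training geometries $R_1,\dots,R_N$ the model prepares

$$
|\psi_j(\gamma)\rangle=U(\nu(R_j;\gamma))\,|\psi_{\rm init}(R_j)\rangle .
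$$

The true ground states are assumed to be $|\psi_j\rangle:=|\psi_j(\tilde\gamma)\rangle$ for some unknown $\tilde\gamma$. The infidelity cost is

$$
C(\gamma,\sigma)=1-\frac1N\sum_{j=1}^N|\langle\psi_j(\gamma)|\psi_j(\sigma)\rangle|^2,\qquad C(\gamma):=C(\gamma,\tilde\gamma),
$$

and takes values in $[0,1]$.

A learner receives $m_j$ copies of the $j$-th state, with $M=\sum_jm_j$. It performs a fixed measurement (POVM) on all of them and returns an estimate $\hat\gamma$. This description includes ancillas, adaptive measurements and classical processing. We write $\mathbb E_\sigma$ for the expectation when the data are

$$
|\Psi(\sigma)\rangle=\bigotimes_{j=1}^N|\psi_j(\sigma)\rangle^{\otimes m_j}.
$$

## III. Measurements on Nearby Data Sets

The following lemma limits how far the mean of a measurement can move when each training state changes slightly.

**Lemma 1 (Comparison of Product States).** *Let $|\Psi\rangle=\bigotimes_{\ell}|\xi_\ell\rangle$ and $|\Phi\rangle=\bigotimes_{\ell}|\phi_\ell\rangle$ be products of unit vectors, and define $d\ge0$ by*

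$$
d^2=\sum_{\ell}\big(1-|\langle\xi_\ell|\phi_\ell\rangle|^2\big).
$$

*If $X$ is the real-valued outcome of a measurement and $|X|\le b$, then*

$$
\mathbb E_\Phi X\le|\mathbb E_\Psi X|+2d\sqrt{\mathbb E_\Psi X^2}+b\,d^2. \tag{2}
$$

*Proof.* Let $\Pi$ be the POVM and let $T=\int x\,\Pi(dx)$. Then $\|T\|\le b$. Also $\|T\Psi\|^2\le\mathbb E_\Psi X^2$, because

$$
\int x^2\,\Pi(dx)-T^2=\int(x-T)\,\Pi(dx)\,(x-T)\ge0 .
$$

Write $|\Phi\rangle=\alpha|\Psi\rangle+|\chi\rangle$ with $\chi\perp\Psi$. We have $|\alpha|\le1$ and $\|\chi\|^2=1-\prod_\ell|\langle\xi_\ell|\phi_\ell\rangle|^2\le d^2$. Now bound each term of

$$
\langle\Phi|T|\Phi\rangle=|\alpha|^2\langle\Psi|T|\Psi\rangle+2\,\mathrm{Re}\big(\alpha\langle\chi|T|\Psi\rangle\big)+\langle\chi|T|\chi\rangle ,
$$

using the Cauchy–Schwarz inequality for the middle one. ∎

## IV. Lower Bounds on Training Data

We apply Lemma 1 in two ways. First we compare the data with a reference state that carries no information about the answer. Then we compare them with the data generated by slightly different network weights.

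### A. Avoided Crossing Lower Bound

Theorem 4 of Ref. [1] concerns paths of fermionic Hamiltonians with minimum gap $g_{\min}$ and with gap $\Omega(1)$ on an initial segment $[0,s^*]$. It rules out a general procedure that prepares the final ground state, with probability $2/3$, from $\tilde o(g_{\min}^{-1/2})$ ground states on that segment.

As in Ref. [1], take one fermion on $n\ge2$ sites, with a marked site $m$. Let $|p\rangle=a_p^\dagger|\mathrm{vac}\rangle$ and $|w\rangle=n^{-1/2}\sum_p|p\rangle$. In the one-particle sector, the straight path from $I-\frac1n\sum_{p,q}a_p^\dagger a_q$ to $I-a_m^\dagger a_m$ is

$$
H(s)=I-(1-s)|w\rangle\langle w|-s|m\rangle\langle m| .
$$

Diagonalizing on the span of $|w\rangle$ and $|m\rangle$ gives the gap $\sqrt{(1-2s)^2+4s(1-s)/n}$ [9]. Hence $g_{\min}=n^{-1/2}$, and the gap is $\Omega(1)$ on $[0,s^*]$ exactly when $1/2-s^*$ stays above a positive constant.

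**Theorem 1 (Avoided Crossing Lower Bound).** *Let $0<s^*<1/2$ and $s_1,\dots,s_M\in[0,s^*]$. Suppose that a fixed channel, with any fixed ancilla, receives the ground states of $H(s_1),\dots,H(s_M)$. If its output $\rho$ satisfies $\langle m|\rho|m\rangle\ge2/3$ for every choice of $m$, then*

$$
M\ge\Big(\frac{1-2s^*}{s^*}\Big)^2\Big(\sqrt{2n/3}-1\Big)^2 .
$$

*Proof.* The ground state $|\phi\rangle$ of $H(s)$ is the top eigenvector of $I-H(s)$, so

$$
\lambda|\phi\rangle=(1-s)\langle w|\phi\rangle|w\rangle+s\langle m|\phi\rangle|m\rangle,\qquad\lambda\ge1-s .
$$

Let $r=\sqrt{1-|\langle w|\phi\rangle|^2}$. Projecting this equation orthogonally to $|w\rangle$ gives

$$
(1-s)\,r\le s\,|\langle m|\phi\rangle|\le s\,(n^{-1/2}+r).
$$

For $s\le s^*$ it follows that $r\le\frac{s^*}{1-2s^*}n^{-1/2}$. Thus, whatever $m$ is, the data $|\Phi\rangle$ and the reference state $|\Psi\rangle=|w\rangle^{\otimes M}$ have $d\le\frac{s^*}{1-2s^*}\sqrt{M/n}$.

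Run the channel on $|\Psi\rangle$ and measure its output in the occupation basis. Some outcome $|m\rangle$ has probability at most $1/n$. Mark that site, and let $X$ be the indicator of that outcome. Lemma 1 gives $2/3\le(n^{-1/2}+d)^2$, which rearranges to the claim. ∎

The procedure therefore needs $\Omega(n)=\Omega(g_{\min}^{-2})$ copies, which implies Theorem 4 of Ref. [1].

### B. Parameter Estimation Lower Bound

The main theorem involves the sensitivity of the network and of the circuit at the true weights.

**Definition 1.** For each geometry $R_j$, let $J_j=D_\gamma\nu(R_j;\tilde\gamma)$. With $\hat H_k$ evaluated at $\theta=\nu(R_j;\tilde\gamma)$, set

$$
\mathrm{Cov}^{(j)}_{k\ell}=\langle\psi_j|\hat H_k\big(I-|\psi_j\rangle\langle\psi_j|\big)\hat H_\ell|\psi_j\rangle,\qquad
c_j=\frac1{N_P^2}\sum_{k,\ell}\big|\mathrm{Cov}^{(j)}_{k\ell}\big| .
$$

Write $\overline{\|D\nu\|^2}=\frac1N\sum_j\|J_j\|^2$ and $\overline{\mathrm{Cov}}=\max_jc_j$.

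Ref. [1] suppresses the index on $c_j$ and uses one value for all geometries, which is the role of $\overline{\mathrm{Cov}}$ here. We now state the main theorem.

**Theorem 2 (Data Lower Bound).** *Let $f(\sigma)=\mathbb E_\sigma\hat\gamma$ and $\gamma^*=f(\tilde\gamma)$. Let $0<\epsilon\le1$ and $0\le\delta\le1$. Assume the following.*

1. *For $\sigma$ near $\tilde\gamma$, the mean $f(\sigma)$ is a local minimum of $C(\cdot,\sigma)$.*
2. *The estimator $\hat\gamma$ is supported in a convex set $A\ni\gamma^*$ on which $C$ is strongly convex: the Hessian $C''$ is positive definite on $A$, and $\kappa:=\sup_{\gamma\in A}\|C''(\gamma)^{-1}\|$ is finite.*
3. *On the true data, $C(\hat\gamma)<\epsilon$ with probability at least $1-\delta$.*

*Put $\eta=\epsilon+\delta-\epsilon\delta$ and $K=C''(\gamma^*)$. Let $B=[\partial_{12}C](\gamma^*,\tilde\gamma)$ be the matrix of mixed derivatives $\partial^2C/\partial\gamma_i\partial\sigma_k$. Then*

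$$
S:=\sum_{j=1}^Nm_j\,c_j\|J_j\|^2\ \ge\ \frac{\|B\|^2}{8N_P^2\,\kappa\,\|K\|^2\,\eta}. \tag{3}
$$

*In particular, whenever the denominator below is nonzero,*

$$
M\ \ge\ \frac{\|B\|^2}{8N_P^{2}\,N\;\overline{\mathrm{Cov}}\;\,\overline{\|D\nu\|^2}\;\kappa\,\|K\|^2\,(\epsilon+\delta-\epsilon\delta)}. \tag{4}
$$

The bound derived in Ref. [1] is Eq. (4) with $N_P^{7/2}$ in place of $N_P^2$.

*Proof.* Choose unit vectors $u,v$ with $u^TBv=\|B\|$. We compare the random variable

$$
X=u^TK(\gamma^*-\hat\gamma)
$$

on the true data and on the data at $\sigma_t=\tilde\gamma+tv$, as $t\downarrow0$. Note that $\mathbb E_{\tilde\gamma}X=0$.

*The second moment is small.* Since $C(\gamma^*)\ge0$ and $\nabla C(\gamma^*)=0$, Taylor's theorem gives $C(\gamma)\ge\|\gamma-\gamma^*\|^2/(2\kappa)$ on $A$. Hence $X^2\le2\kappa\|K\|^2C(\hat\gamma)$. As $C\le1$, the variable $X$ is bounded, and Assumption 3 gives $\mathbb E_{\tilde\gamma}C(\hat\gamma)\le\epsilon+(1-\epsilon)\delta=\eta$. Thus

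$$
\mathbb E_{\tilde\gamma}X^2\le2\kappa\|K\|^2\eta. \tag{5}
$$

*The mean moves.* Each coordinate of $f(\sigma)$ is a fixed quadratic form in $|\Psi(\sigma)\rangle$, so $f$ is differentiable. Differentiating $\nabla_\gamma C(f(\sigma),\sigma)=0$ at $\tilde\gamma$ gives $K\,Df(\tilde\gamma)=-B$. Therefore

$$
\mathbb E_{\sigma_t}X=t\|B\|+o(t). \tag{6}
$$

*The data are close.* Fix $j$ and let $x=J_jv$, so that every $|x_k|\le\|J_j\|$. By Eq. (1),

$$
|\psi_j(\sigma_t)\rangle=|\psi_j\rangle-it\sum_kx_k\hat H_k|\psi_j\rangle+o(t).
$$

The infidelity with $|\psi_j\rangle$ is the squared norm of the component orthogonal to $|\psi_j\rangle$. This equals

$$
t^2\sum_{k,\ell}x_kx_\ell\,\mathrm{Cov}^{(j)}_{k\ell}+o(t^2)\ \le\ t^2N_P^2\,c_j\|J_j\|^2+o(t^2).
$$

Summing over the copies, the states $|\Psi(\tilde\gamma)\rangle$ and $|\Psi(\sigma_t)\rangle$ have

$$
d\le tN_P\sqrt S+o(t). \tag{7}
$$

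Insert Eqs. (5)–(7) into Lemma 1, divide by $t$, and let $t\downarrow0$. The result is

$$
\|B\|\le2N_P\sqrt S\,\sqrt{2\kappa\|K\|^2\eta},
$$

which is Eq. (3). Eq. (4) follows because $m_j\le M$ and $c_j\le\overline{\mathrm{Cov}}$. ∎

**Corollary 1.** *If the estimator in Theorem 2 is unbiased near $\tilde\gamma$, then*

$$
M\ge\frac{1}{8N_P^{2}\,N\;\overline{\mathrm{Cov}}\;\,\overline{\|D\nu\|^2}\;\kappa\,(\epsilon+\delta-\epsilon\delta)} .
$$

*Proof.* Here $Df(\tilde\gamma)=I$, so $B=-K$. ∎

We end this section with three comments on how Theorem 2 matches the statement printed in Ref. [1].

*Local optimality.* Assumption 1 is imposed near $\tilde\gamma$, exactly as it is used in the proof in Ref. [1]. It cannot be imposed at $\tilde\gamma$ alone, since the constant estimator $\hat\gamma=\tilde\gamma$ would then qualify without using any data. The order of the arguments of $\partial_{12}C$ is immaterial, because exchanging them transposes $B$.

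*Support.* The theorem still holds if $\hat\gamma\in A$ is known only almost surely on the true data. The vectors $|\Phi\rangle$ with $\int\|\gamma\|\,\langle\Phi|\Pi(d\gamma)|\Phi\rangle<\infty$ form a subspace, where $\Pi$ is the learner's POVM. This subspace contains the nearby data states, since their means $f(\sigma)$ exist. After compressing $\Pi$ to it, the operator $T$ of Lemma 1 is a well-defined matrix, and both proofs apply with $b=\|T\|$.

*A misprint.* The statement of Theorem 6 in Ref. [1] displays $\eta'=\epsilon+\delta-2\epsilon\delta$, whereas its proof and its corollary have $\eta$. Eq. (4) implies even the displayed version when $N_P\ge2$ and $\min(\epsilon,\delta)\le1/2$. Indeed, in that range $\epsilon\delta\le\eta'$, so $\eta\le2\eta'\le N_P^{3/2}\eta'$.

Without some restriction the displayed version is false. Take one copy of one qubit, with initial state $|0\rangle$, circuit $U(\theta)=e^{-i\theta\mathsf Y/2}$ and $\tilde\gamma=0$. Let $\nu(\gamma)=\arcsin\gamma$ on $[-1/2,1/2]$, continued by its quadratic Taylor polynomials at the endpoints. Let $\hat\gamma=\pm1$ be the outcome of measuring the Pauli operator $\mathsf X$. Then $f(\sigma)=\sin\nu(\sigma)=\sigma$ near $0$, and $B=-1/2$. On $A=[-1,1]$ we have $|\nu|<\pi/2$, $\nu'\ge1$ and $\nu\nu''\ge0$, so

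$$
C=\tfrac12(1-\cos\nu)<\tfrac12,\qquad C''=\tfrac12\big(\nu'^2\cos\nu+\nu''\sin\nu\big)>0 .
$$

All the assumptions hold with $M=1$, for every $\epsilon\ge1/2$ and every $\delta$. A bound with $\eta'$ in the denominator would nevertheless diverge as $\epsilon,\delta\to1$.

## V. Conclusion

We have derived both data lower bounds of Ref. [1] from one inequality for product states. For the main theorem, we applied it to a single linear function of the learned weights, which removes the Fisher-matrix analysis and improves $N_P^{7/2}$ to $N_P^2$. For avoided crossings, we applied it to the indicator of success and obtained a bound of $\Omega(g_{\min}^{-2})$ copies.

Two questions remain. Eq. (3) assigns a weight $c_j\|J_j\|^2$ to each copy at geometry $R_j$, and it would be useful to know whether these weights are a good guide for choosing training geometries. Theorem 2 also retains the strong convexity assumption of Ref. [1]. The proof uses it only to control $X$, so a comparable estimate along one direction could extend the bound to networks with redundant weights.

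## References

[1] J. Ceroni, T. F. Stetina, M. Kieferová, C. Ortiz Marrero, J. M. Arrazola and N. Wiebe. Generating approximate ground states of molecules using quantum machine learning. arXiv:2210.05489, 2022.

[2] J. J. Meyer. Fisher information in noisy intermediate-scale quantum applications. *Quantum* 5, 539, 2021.

[3] J. M. Hammersley. On estimating restricted parameters. *J. R. Stat. Soc. B* 12, 192, 1950.

[4] D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Stat.* 22, 581, 1951.

[5] Y. Tsuda and K. Matsumoto. Quantum estimation for non-differentiable models. *J. Phys. A* 38, 1593, 2005. arXiv:quant-ph/0207150.

[6] G. N. Fleming. Uses of a quantum master inequality. PhilSci-Archive preprint 646, 2001.

[7] L. Mandelstam and I. Tamm. The uncertainty relation between energy and time in non-relativistic quantum mechanics. *J. Phys. (USSR)* 9, 249, 1945.

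[8] C. W. Helstrom. Minimum mean-squared error of estimates in quantum statistics. *Phys. Lett. A* 25, 101, 1967.

[9] J. Roland and N. J. Cerf. Quantum search by local adiabatic evolution. *Phys. Rev. A* 65, 042308, 2002.

[10] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1510, 1997.

[11] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill. Provably efficient machine learning for quantum many-body problems. arXiv:2106.12627, 2021.

[12] H. Kwon, S. H. Lie and L. Jiang. Universal sample complexity bounds in quantum learning theory via Fisher information matrix. arXiv:2602.21510, 2026.
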